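# Semi-Federated Learning with Non-Convex Losses: A Near-Tight Tradeoff Between Uploaded Samples and Aggregation Rounds in High Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—In semi-federated learning (SemiFL), a base station (BS) receives both raw samples and aggregated gradients. We determine, up to logarithmic factors, how many samples are needed alongside $R$ aggregation rounds to find an $\varepsilon$-stationary point of a smooth non-convex risk, in the worst case over the model dimension. Samples are independent, each round returns an unbiased estimate of the global gradient, and the BS may store, inspect and reuse the sampled losses without limit. For mean-square smooth losses with bounded gradient variance, problem constants of unit order and exact aggregation, the answer is $\widetilde\Theta(\min\{\varepsilon^{-3},\varepsilon^{-4}/R\})$, for $R$ between a constant and $\varepsilon^{-2}/\mathrm{polylog}(1/\varepsilon)$. Worst-case aggregation noise of variance $v^2$ divides $R$ by $1+v^2/\varepsilon^2$. A known recursion that discards each sample after one step attains this tradeoff. Data replay, which improves the tradeoff polynomially for strongly convex problems, therefore gains at most logarithmic factors here. The hard instances have extremely large dimension.**

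***Index Terms*—Semi-federated learning, non-convex optimization, round complexity, sample reuse, lower bounds.**

## I. Introduction

Federated learning (FL) leaves the computing power of the BS almost unused. Hybrid schemes put it to work by uploading some training data for centralized learning (CL) [1], [2]. In the SemiFL framework of Zheng *et al.* [1], every round delivers new samples together with a gradient aggregated over the air. Their analysis gives an upper bound for one update rule under strong convexity, while their experiments train a neural network. It leaves open the question behind the framework: how many aggregation rounds can a given amount of raw data replace, if the BS makes the best possible use of it?

For convex problems, stored data is powerful. It can precondition the aggregated gradients [3]. For strongly convex finite sums of smooth convex losses with condition number $\kappa_0$, Jin *et al.* [4] show that reuse lowers the number of samples needed alongside $R$ full gradients from $\widetilde O(\kappa_0/R)$ to $\widetilde O(\kappa_0/R^2)$. For non-convex problems, recursive gradient estimators [5]–[7] use $O(\varepsilon^{-4}/R)$ fresh samples. It is natural to hope that reuse again replaces $R$ by $R^2$.

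Existing lower bounds do not exclude this. Carmon *et al.* [8] treat exact gradients without samples. Arjevani *et al.* [9] treat stochastic gradients, with each sample evaluated at a bounded number of points. The recent bounds of Chen *et al.* [10] for second-order stationarity allow samples to be revisited, but they count oracle calls. A SemiFL server pays only for the upload, after which it knows the entire sampled loss. This is the global oracle of Foster *et al.* [11], who study it for convex risks. We know of no earlier matching lower bound for non-convex problems in which this oracle is combined with full gradients.

In this paper, we show that the hoped-for gain does not exist in high dimension. The contributions are as follows.

- We characterize the tradeoff among samples, rounds and worst-case aggregation error up to a factor $\log^6(L\Delta/\varepsilon^2)$. The result assumes bounded gradient variance, allows any mean-square smoothness constant, and holds in the parameter range of Theorem 1. The lower bound is the new part. The algorithm is that of [5]–[7].
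- We construct a smooth objective with $T$ consecutive links in which each link costs either an exact gradient or a sample that then becomes useless. A single instance must resist both resources, since an exact gradient could otherwise erase the trace left by earlier use of the data.
- For exact aggregation and equal smoothness constants, we identify the relative prices of rounds and samples at which SemiFL is polynomially cheaper than both FL and CL (Corollary 1).

Several ingredients are borrowed. Disabling the samples that an answer depends on comes from lower bounds in adaptive data analysis [12], [13]. Those attacks use an analyst with secret knowledge, a limitation discussed in [14], [15]. Here each sample must disable itself, by a rule the BS can read. Our tests on tensor powers resemble the gentle measurements of [16]. The round counting resembles sequentiality arguments for random oracles [17]. Random rotations are used as in [8], [18], and Bernoulli dilution as in [9].

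## II. System Model

Devices hold data from a distribution $\mathcal D$. The goal is to train a model $x\in\mathbb R^d$ for the global loss

$$F(x)=\mathbb E_{z\sim\mathcal D}f(x;z). \tag{1}$$

The BS has two resources.

*Uploaded samples.* It receives at most $m$ independent samples from $\mathcal D$. A sample $z$ reveals the whole function $f(\cdot;z)$. For lower bounds we may assume that all samples arrive at the start.

*Aggregation rounds.* In each of at most $R$ rounds, it broadcasts a model $x$ and receives a vector $\hat g$. Conditionally on the past,

$$\mathbb E\hat g=\nabla F(x),\qquad \mathbb E\|\hat g-\nabla F(x)\|^2\le v^2. \tag{2}$$

The parameter $v$ accounts for device mini-batching and channel distortion. The case $v=0$ is exact aggregation.

The BS may use any measurable randomized rule, with no limit on memory or computation. It *succeeds* if its output satisfies $\|\nabla F(\hat x)\|\le\varepsilon$ with probability at least $2/3$.

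## III. Convergence Limits

### A. The Optimal Tradeoff

We use the standard assumptions of non-convex stochastic optimization [9].

**Assumption 1** (Smooth global loss)**.** *$\nabla F$ is $L$-Lipschitz and $F(0)-\inf F\le\Delta$.*

**Assumption 2** (Bounded variance)**.** *For all $x$, $\mathbb E\|\nabla f(x;z)-\nabla F(x)\|^2\le\sigma^2$.*

**Assumption 3** (Mean-square smoothness)**.** *For all $x,x'$, $\mathbb E\|\nabla f(x;z)-\nabla f(x';z)\|^2\le\bar L^2\|x-x'\|^2$. Here $\bar L\in[L,\infty]$, and $\bar L=\infty$ removes the assumption.*

Let $m^*$ be the least $m$ such that, in every dimension, some rule succeeds on all instances and aggregators satisfying (2) and Assumptions 1–3. Put

$$n=\frac{L\Delta}{\varepsilon^2},\qquad \bar n=\frac{\bar L\Delta}{\varepsilon^2},\qquad \nu=\frac\sigma\varepsilon,\qquad R_e=\frac{R}{1+v^2/\varepsilon^2}. \tag{3}$$

**Theorem 1** (Sample–round tradeoff of SemiFL)**.** *There are absolute constants $c,C>0$ such that the following holds. If $n\ge C$, $\nu\ge C\log n$ and $C\le R_e\le cn/\log^4n$, then*

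$$\frac{c\,M}{\log^6n}\le m^*\le C\,M,\qquad M=\min\Big\{n\nu^2,\ \bar n\nu,\ \frac{\bar n^2}{R_e}\Big\}. \tag{4}$$

*If $n\ge C$ and $R_e\ge Cn$, then $m^*=0$.*

*Proof:* The upper bounds are proved in Section IV and the lower bound in Appendix A. □

The lower bound for $v=0$ applies to every channel whose output is a randomized function of the exact gradient. The dependence on $v$ is a worst case over the noise laws allowed by (2).

### B. The Hard Instance

The lower bound rests on the following statement, in which every sampled loss is smooth.

**Theorem 2** (Each link costs a round or a sample)**.** *There are absolute constants $c_1,C_1,T_0>0$ with the following property. For each integer $T\ge T_0$, put $\Lambda=\sqrt{\log T}$. There are a dimension $d$, a fixed function $F_0$ on $\mathbb R^d$, and a randomly chosen, finitely supported distribution of functions $h$ such that, with $H=\mathbb E_h h$ and $F=F_0+H$:*

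*(a) $\nabla F_0$ and every $\nabla h$ are $C_1$-Lipschitz, $\|\nabla h\|\le C_1\Lambda$, and $F(0)-\inf F\le C_1T\Lambda^2$.*

*(b) Any algorithm that receives at most $T/3$ independent samples $h$ and at most $T/3$ exact gradients of $F$ outputs a point with $\|\nabla F\|\le c_1/\Lambda$ with probability at most $1/10$. The probability includes the choice of the distribution.*

*Proof:* The proof occupies Appendices B–D. □

Appendix B defines a chain of $T$ estimation problems. The target of each link depends very sensitively on the answers to earlier links. A sample can test whether those answers correlate with its own noise. If they do, it carries essentially no information about later targets.

Appendices C and D encode this chain in a smooth function. Successive blocks of the model store the answers at doubling magnification. A scalar clock lowers the loss as it advances, and it is pushed backward by any inconsistency. This rules out stationary points other than solutions of the chain.

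## IV. Algorithm

Algorithm 1 is the recursive estimator of [5]–[7], with its refresh step supplied by either resource.

> **Algorithm 1: Single-Use SemiFL**
>
> 1. Given an epoch length $q$, set $K=\lceil24n\rceil$, $b=\lceil q\bar L^2/L^2\rceil$ and $x_0=0$.
> 2. For $t=0,\dots,K-1$:
>    - If $q$ divides $t$, estimate $\nabla F(x_t)$ by $g_t$ with mean square error at most $\varepsilon^2/6$. Average either $\lceil6\nu^2\rceil$ fresh sample gradients or $\max\{1,\lceil6v^2/\varepsilon^2\rceil\}$ aggregation rounds.
>    - Otherwise, take $b$ fresh samples and set $g_t=g_{t-1}+\frac1b\sum_z[\nabla f(x_t;z)-\nabla f(x_{t-1};z)]$.
>    - Set $x_{t+1}=x_t-g_t/(2L)$.
> 3. Output a uniformly random one of $x_0,\dots,x_{K-1}$.

### A. Convergence

Smoothness gives

$$F(x_{t+1})\le F(x_t)-\frac{\|\nabla F(x_t)\|^2}{4L}-\frac{\|g_t\|^2}{8L}+\frac{\|g_t-\nabla F(x_t)\|^2}{4L}. \tag{5}$$

Within an epoch, the error $g_t-\nabla F(x_t)$ has martingale increments of variance at most $\bar L^2\mathbb E\|g_{t-1}\|^2/(4L^2b)$. Hence

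$$\sum_t\mathbb E\|g_t-\nabla F(x_t)\|^2\le \frac{K\varepsilon^2}6+\frac14\sum_t\mathbb E\|g_t\|^2 .$$

Summing (5) yields $\mathbb E\|\nabla F(\hat x)\|^2\le4L\Delta/K+\varepsilon^2/6\le\varepsilon^2/3$. By Markov's inequality, the algorithm succeeds.

### B. Resource Allocation

Three choices give the three terms of $M$.

1. Refreshing from samples with $q=1$ uses $O(n\nu^2)$ samples.
2. If $\bar L/L\le\nu$, refreshing from samples with $q=\lceil\nu L/\bar L\rceil$ uses $O(\bar n\nu+\nu^2)$ samples. This choice is needed only when $\bar n\nu$ is the smallest term of $M$. In that case $\bar L/L\le\nu\le\bar n$, so the cost is $O(\bar n\nu)$.
3. The rounds pay for $\lfloor R_e/6\rfloor$ refreshes. For $6\le R_e\le150n$, the choice $q=\lceil K/\lfloor R_e/6\rfloor\rceil$ uses $O(\bar n^2/R_e)$ samples. For $R_e\ge150n$, take $q=1$ and no samples.

This proves the upper bounds in Theorem 1.

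## V. Consequences and Scope

**Corollary 1** (When SemiFL pays)**.** *Let $\bar L=L$, $v=0$, $n\ge C$ and $C\log n\le\nu\le n$. Suppose a round costs as much as $\lambda\ge1$ samples. Up to powers of $\log n$, the least worst-case cost $m+\lambda R$ is*

$$n\lambda\ \text{ for FL }(m=0),\qquad n\nu\ \text{ for CL }(R=0),\qquad n\min\{\sqrt\lambda,\nu\}\ \text{ for SemiFL}.$$

*Proof:* The upper bounds follow from Section IV. For SemiFL with $\lambda\le\nu^2$, take $R=\max\{6,\lceil n/\sqrt\lambda\rceil\}$.

For the lower bounds, either $R>cn/\log^4n$, or Theorem 1 and monotonicity in $R$ give
$$m\ge c\min\{n\nu,\ n^2/\max(R,C)\}/\log^6n.$$
All three claims follow, using $\nu\le n$ and $n^2/R+\lambda R\ge2n\sqrt\lambda$. □

Thus the hybrid is polynomially cheaper than both pure schemes exactly when $\lambda$ is polynomially above $1$ and polynomially below $\nu^2$. At $\lambda=\nu$ it saves a factor of about $\sqrt\nu$.

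The results have three limitations. First, the dimension in Theorem 2 is finite but astronomically large, so reuse may help in moderate dimension. Second, the protocol does not include local training steps or selection of samples by the devices. Third, (4) is proved under mean-square smoothness. If every sampled loss must be $L$-smooth, Appendix A with $p=p'=1$ still gives $m+R\ge cn/\log^2n$ when $\nu\ge C\log n$, but we do not determine the full tradeoff for that smaller class.

## VI. Conclusion

For smooth non-convex risks in unrestricted dimension, and in the range of Theorem 1, the tradeoff between uploaded samples and aggregation rounds is determined up to logarithmic factors. When aggregation is useful, their optimal product is of order $(\bar L\Delta/\varepsilon^2)^2(1+v^2/\varepsilon^2)$. The practice in [1] of uploading previously unused samples in each round is therefore nearly optimal in the worst case, provided the samples are used to track changes in the gradient.

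## APPENDIX A
## PROOF OF THE LOWER BOUND IN THEOREM 1

Throughout the appendices, $c$ and $C$ denote positive absolute constants that may change between occurrences. Derivatives are measured in operator norm.

Take the instance of Theorem 2 with $T\le n$. Put $g=\Lambda\varepsilon/c_1$ and $\ell=\Delta/(gC_1T\Lambda^2)$. Let $\xi,\xi'$ be independent Bernoulli variables with means $p,p'$, drawn afresh for each sample and round. Define the sampled loss and the aggregate by

$$f(x)=g\ell\Big(F_0+\frac\xi ph\Big)(x/\ell),\qquad \hat g=g\Big(\nabla F_0+\frac{\xi'}{p'}\nabla H\Big)(x/\ell).$$

The initial gap is at most $\Delta$. The $\varepsilon$-stationary points correspond to those in Theorem 2(b). By Theorem 2(a):

- the smoothness constant is at most $L_0=C\varepsilon^2T\log^2n/\Delta$;
- the mean-square smoothness constant is at most $L_0/\sqrt p$;
- the sample variance is at most $C\varepsilon^2\log^2n/p$;
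- the aggregation variance is at most $C\varepsilon^2\log^2n\,(1/p'-1)$.

All assumptions therefore hold if $T\le cn/\log^2n$ and

$$\frac1p=c\min\Big\{\frac{\nu^2}{\log^2n},\frac{\bar n^2}{T^2\log^4n}\Big\},\qquad p'=\min\Big\{1,\frac{C\varepsilon^2\log^2n}{v^2}\Big\}.$$

The hypotheses on $\nu$ and $T$ ensure $p\le1$.

Samples with $\xi=0$ and rounds with $\xi'=0$ reveal only the fixed function $F_0$. The expected number of other rounds is $p'R\le CR_e\log^2n$. Suppose $T\ge30p'R$ and $m\le T/(30p)$. By Markov's inequality, with probability at least $8/10$ there are at most $T/3$ informative samples and at most $T/3$ informative rounds. By Theorem 2, the success probability is at most $3/10$ on average over the instance, and hence on some fixed instance.

It follows that

$$m^*\ge c\min\Big\{\frac{T\nu^2}{\log^2n},\frac{\bar n^2}{T\log^4n}\Big\}$$

for every integer $T\in[CR_e\log^2n,\ cn/\log^2n]$. The hypotheses make this range nonempty. Choose $T$ in it as close as possible to $\bar n/(\nu\log n)$. According as this value lies above, inside or below the range, the bound is at least a constant times

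$$n\nu^2/\log^4n,\qquad \bar n\nu/\log^3n,\qquad\text{or}\qquad \bar n^2/(R_e\log^6n).$$

This proves (4). □

## APPENDIX B
## A CHAIN THAT RESISTS SAMPLES AND QUERIES

From now on $T$ is sufficiently large. Set

$$\omega=T^{-4},\quad k=T^{16},\quad \eta=e^{-T^3},\quad \kappa=\lceil60\log_2T\rceil,$$
$$N=(T+1)\kappa+3,\qquad J=\lceil T4^{N+2}\eta^{-3}\rceil .$$

### A. Construction

A *history* is $u=(u_1,\dots,u_T)$ with $u_s\in\mathbb R^{d_s}$. Define unit feature vectors by

$$\phi_1=1,\qquad \psi_s=\frac{(1,\phi_s,u_s)}{\|(1,\phi_s,u_s)\|},\qquad \phi_{s+1}=\psi_s^{\otimes2k}. \tag{6}$$

Thus $\phi_s$ depends only on $u_{<s}$. It lies in a space $\mathcal H_s$, where $\mathcal H_1=\mathbb R$ and $\mathcal H_{s+1}=(\mathbb R\oplus\mathcal H_s\oplus\mathbb R^{d_s})^{\otimes2k}$. Choose successively

$$d_s\ge(1+20T^4\omega^{-2})(J+1)\dim\mathcal H_s .$$

Let $W_s=(U_{s,0},\dots,U_{s,J}):\mathcal H_s^{J+1}\to\mathbb R^{d_s}$ be independent, uniformly random linear isometries. A history is a *solution* if

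$$\|u_s\|\le3\quad\text{and}\quad|\langle U_{s,0}\phi_s,u_s\rangle-1|\le\omega\qquad\text{for all }s. \tag{7}$$

Sample $z\in\{1,\dots,J\}$ consists of the operators

$$G_{s,z}=(U_{s,0}+U_{s,z})P_{s,z},\qquad s=1,\dots,T,$$

where the orthogonal projections $P_{s,z}$ are defined recursively. Start from $P_{1,z}=I$. On $\mathbb R\oplus\mathcal H_s\oplus\mathbb R^{d_s}$, consider the two quadratic forms

$$(a,\phi,u)\mapsto\langle G_{s,z}\phi,u\rangle-a^2,\qquad (a,\phi,u)\mapsto\|(I-P_{s,z})\phi\|^2 .$$

Their symmetric matrices have norm at most one. For each matrix, average its actions on the individual factors of a $k$-fold tensor product, and take the spectral projection of this average for $[-\omega/24,\omega/24]$. Let $P_{s+1,z}$ be the tensor product of the two projections. Since $P_{s,z}=G_{s,z}^{\mathsf T}G_{s,z}/2$, the projection $P_{s+1,z}$ is a function of $G_{s,z}$.

Define the discrepancy

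$$D_{s,z}(u)=\max\big\{|\langle G_{s,z}\phi_s,u_s\rangle-1|,\ \|(I-P_{s,z})\phi_s\|^2\big\}.$$

**Lemma 1.** *Let $s<T$ and $\|u_s\|\le3$.*

*(i) If $D_{s,z}\le\omega/24$, then $\|(I-P_{s+1,z})\phi_{s+1}\|\le\eta$.*

*(ii) If $D_{s,z}\ge\omega$, then $\|P_{s+1,z}\phi_{s+1}\|\le\eta$.*

*Proof:* At $\psi_s^{\otimes k}$, the spectral measure of an averaged matrix is the law of the mean of $k$ independent variables in $[-1,1]$. Their expectation is the value of the quadratic form at $\psi_s$.

We have $2\le\|(1,\phi_s,u_s)\|^2\le11$. So in case (i), both expectations have magnitude at most $\omega/48$. In case (ii), one has magnitude at least $\omega/11$. Hoeffding's inequality bounds the squared norm in question by $4\exp(-k(\omega/48)^2/2)\le\eta^2$. □

### B. Hardness

Let $\mathcal E_s(u)$ be the span of $\phi_s(u)$ and the range of its derivative at $u$. A *query* at $u$ returns, for every $s$, the restriction of $U_{s,0}$ to $\mathcal E_s(u)$.

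**Lemma 2.** *Suppose an algorithm receives the samples in a set $S$, independent of the $W_s$, with $|S|\le T/3$. Suppose it makes fewer than $T^3$ queries in $R\le T/3$ adaptive rounds. Then it outputs a solution with probability at most $1/20$.*

*Proof:* Regard the output $\hat u$ as a query in round $R+1$.

*Step 1: Known subspaces.* Let $\mathcal E_s^r$ be the sum of the spaces $\mathcal E_s(u)$ over queries made before round $r$. Let $\mathcal K_s^r\subset\mathcal H_s^{J+1}$ consist of the vectors $a'$ with

$$a'_z\in\operatorname{range}P_{s,z}\ \ (z\in S),\qquad a'_z=0\ \ (z\notin S\cup\{0\}),\qquad a'_0-\sum_{z\in S}a'_z\in\mathcal E_s^r .$$

Before round $r$, the algorithm has seen exactly the restrictions of the $W_s$ to the $\mathcal K_s^r$. Reveal the sample operators in increasing order of $s$, followed by the query answers. Each revealed subspace is then determined by what was revealed earlier. By rotational invariance, the restriction of $W_s$ to $(\mathcal K_s^r)^\perp$ is conditionally a uniform isometry into $(W_s\mathcal K_s^r)^\perp$.

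Put $d'_s=(J+1)\dim\mathcal H_s$. For a query $u$ in round $r$, it follows that

$$\mathbb E\big[\operatorname{dist}^2(W_s^{\mathsf T}u_s,\mathcal K_s^r)\mid\text{past}\big]\le\|u_s\|^2\frac{d'_s}{d_s-d'_s}.$$

By Markov's inequality and a union bound, with probability at least $19/20$ all queries and all $s$ satisfy

$$\operatorname{dist}(W_s^{\mathsf T}u_s,\mathcal K_s^r)\le\omega\|u_s\|. \tag{8}$$

Assume (8), and suppose that $\hat u$ is a solution. We derive a contradiction. Hats denote features of $\hat u$.

*Step 2: Each round aids at most one link.* Say that a query *matches at $s$* if $\|(\phi_s,u_s)-(\hat\phi_s,\hat u_s)\|\le\omega$. Let $r(s)$ be the first round containing such a query, and put $r(0)=1$.

If a query does not match at $s$, then

$$\langle\psi_s,\hat\psi_s\rangle^2\le1-(\omega/34)^2. \tag{9}$$

To see this, put $y=(1,\phi_s,u_s)$ and $\hat y=(1,\hat\phi_s,\hat u_s)$, so that $\|\hat y\|\le\sqrt{11}$. We claim $\|\hat y-ay\|\ge\omega/10$ for every scalar $a$. If $|1-a|\ge\omega/10$, this follows from the first coordinate. Otherwise, use $\hat y-ay=(1-a)\hat y+a(\hat y-y)$. Dividing by $\|\hat y\|$ gives (9).

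By (9), such a query has $\langle\phi_{s+1},\hat\phi_{s+1}\rangle\le\eta$, so it does not match at $s+1$. Hence $r(s)$ is nondecreasing. Call $s$ *unaided* if $r(s)=r(s-1)$. All but at most $R$ indices are unaided.

For unaided $s$, we claim that

$$|\langle e,\hat\phi_s\rangle|\le\eta\|e\|\qquad\text{for all }e\in\mathcal E_s^{r(s)}. \tag{10}$$

For $s=1$, this subspace is zero. For $s>1$, no query before round $r(s)$ matches at $s-1$. Assign to each such query two groups of $k'=T^{13}$ tensor factors, with all groups disjoint. On each group, project orthogonally to that query's vector $\psi_{s-1}^{\otimes k'}$. Let $\Pi$ be the product of these commuting projections.

Each term in the derivative of $\psi_{s-1}^{\otimes2k}$ changes only one factor, so it leaves one of the two groups intact. Thus $\Pi$ annihilates $\mathcal E_s^{r(s)}$. By (9),

$$\|(I-\Pi)\hat\phi_s\|^2\le2T^3e^{-k'(\omega/34)^2}\le\eta^2,$$

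which proves (10).

*Step 3: Each sample aids at most one link.* Say that $z\in S$ *dies* at the first $s$ with $D_{s,z}(\hat u)\ge\omega$. By Lemma 1(ii) and induction, $\|P_{s',z}\hat\phi_{s'}\|\le\eta$ for all later $s'$.

Since $R+|S|<T$, there is an unaided $s$ at which no sample in $S$ dies. Fix it, and write $\phi=\hat\phi_s$, $P_z=P_{s,z}$ and $a=W_s^{\mathsf T}\hat u_s$. Define

$$\Theta(a')=\langle a'_0,\phi\rangle-\sum_{z\in S}\langle a'_z,P_z\phi\rangle .$$

This linear functional has norm at most $\sqrt T$.

If $z$ has died earlier, then $|\langle a_z,P_z\phi\rangle|\le3\eta$. Otherwise $D_{s,z}(\hat u)<\omega$, and (7) gives

$$|\langle a_z,P_z\phi\rangle|=\big|\langle G_{s,z}\phi,\hat u_s\rangle-\langle a_0,\phi\rangle+\langle a_0,(I-P_z)\phi\rangle\big|\le5\sqrt\omega .$$

Therefore $\Theta(a)\ge1-\omega-5|S|\sqrt\omega\ge1/2$.

On the other hand, let $a'$ be the projection of $a$ onto $\mathcal K_s^{r(s)}$. Applying (8) to a matching query in round $r(s)$ gives $\|a-a'\|\le5\omega$. Moreover, $\Theta(a')=\langle e,\phi\rangle$, where $e=a'_0-\sum_{z\in S}a'_z$ lies in $\mathcal E_s^{r(s)}$ and has norm at most $3\sqrt T$. By (10),

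$$\Theta(a)\le(5\omega+3\eta)\sqrt T<1/2 .$$

This is a contradiction. □

## APPENDIX C
## SMOOTH PENALTIES FOR THE CHAIN

Let $A$ be a large absolute constant, fixed in Lemma 6, and put $\beta=1/A$. The constants $c,C$ below do not depend on $A$, although the threshold for $T$ does.

For a level $j\in\{0,\dots,N\}$, set $b_{j,s}=2^{j-s\kappa}$. A vector $y=(y_1,\dots,y_T)$ *represents at level $j$* the history $u_s=y_s/b_{j,s}$. Call link $s$ *active* if $b_{j,s}\ge\beta$. The active links form an initial segment. Suppressing $j$, define

$$e_s(y)=(\|y_s\|-2b_{j,s})_+\quad\text{for all }s,$$
$$e'_s(y)=\langle U_{s,0}\phi_s(u),y_s\rangle-b_{j,s}\quad\text{for active }s,$$

and put $V_j=\|e\|^2+\|e'\|^2$. Define $e'_z$ and $V_{j,z}$ in the same way, with $G_{s,z}$ in place of $U_{s,0}$.

Fix a smooth nondecreasing $\theta$ with $\theta(a)=a$ for $a\le1/2$ and $\theta(a)=1$ for $a\ge1$. Write $\|g\|_*$ for the maximum of $\sup|g|$, $\sup\|\nabla g\|$ and the Lipschitz constant of $\nabla g$. Let

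$$\Omega_j=\{y:\|y_s\|\le2b_{j,s}+2\text{ for all }s\}.$$

Call a history *exact* if $\|u_s\|\le2$ and $\langle U_{s,0}\phi_s,u_s\rangle=1$ for all $s$. Its representation at every level is a zero of $V_j$.

**Lemma 3.** *For every level $j$:*

*(i) On $\Omega_j$, the first three derivatives of $e'$ and $e'_z$ have norm at most $2$. Also $\|\theta\circ V_j\|_*\le C$ and $\|\theta\circ V_{j,z}\|_*\le C$.*

*(ii) $\big\|J^{-1}\sum_z\theta\circ V_{j,z}-\theta\circ V_j\big\|_*\le e^{-T}$.*

*(iii) If $V_j(y)\le1$, then some $y^\circ$ representing an exact history satisfies $\|y-y^\circ\|\le C(\sqrt{V_j(y)}+\beta)$.*

*Proof:* (i) The map $\Gamma:(\phi_s,u_s)\mapsto\phi_{s+1}$ in (6) has its first three derivatives bounded by $Ck^3$. Write $\tilde\phi_s$ for $\phi_s$ as a function of the variables $\tilde u_i=2^{(s-i)\kappa}u_i$, $i<s$. Then

$$\tilde\phi_{s+1}(\tilde u)=\Gamma\big(\tilde\phi_s(2^{-\kappa}\tilde u_{<s}),\,2^{-\kappa}\tilde u_s\big).$$

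By induction, the first three derivatives of $\tilde\phi_s$ are bounded by $Ck^32^{-\kappa}\le T^{-4}$. At level $j$, its argument is $y_{<s}/b_{j,s}$. Thus

$$\|D_y^i\phi_s\|\le T^{-4}b_{j,s}^{-i},\qquad i=1,2,3. \tag{11}$$

For active $s$ and $y\in\Omega_j$, we have $\|y_s\|\le4b_{j,s}/\beta$. The derivative of $e'_s$ is therefore a vector of norm at most $\sqrt2$ in block $s$, plus an error $O(T^{-4}\beta^{-1})$. Its second and third derivatives are $O(T^{-4}\beta^{-3})$. The same holds for $e'_{z,s}$. Summing squares over $s$ proves the first claim.

The function $\|e\|^2$ is the squared distance to a convex set, so its gradient is $2$-Lipschitz. The region where $\theta$ is not saturated lies in $\Omega_j$ and has bounded residuals. The second claim follows by the chain rule.

(ii) For $a\ge-1$ and $y\in\Omega_j$, put

$$Q(a,y)=\frac1J\sum_z\theta(a+\|e'_z(y)\|^2)-\theta(a+\|e'(y)\|^2).$$

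Fix $y$, and note that $\|y_s\|\le2^{N+2}$. By Bessel's inequality, all but an $\eta$ fraction of the indices $z$ satisfy $|\langle U_{s,z}\phi_s,y_s\rangle|\le\eta$ for every $s$. Fix such a $z$.

If no link is active, then $Q=0$. Otherwise, let $s_0$ be the first active link with $|e'_s|\ge3$, or the last active link if there is none. We show by induction that, for $s\le s_0$,

$$\|(I-P_{s,z})\phi_s\|\le\eta,\qquad |e'_{z,s}-e'_s|\le2^{N+3}\eta .$$

The first inequality holds at $s=1$, and at each $s$ it implies the second. If $s<s_0$, then $b_{j,s}\ge\beta2^\kappa$. Hence $\|u_s\|\le3$ and $|\langle G_{s,z}\phi_s,u_s\rangle-1|\le4/b_{j,s}\le\omega/24$. Lemma 1(i) now gives the first inequality at $s+1$.

Consequently, either both values of $\theta$ equal one, or all active residuals agree within $2^{N+3}\eta$. Since $N=O(T\log T)$, we obtain $|Q|\le e^{-T^2}$.

By (i), the third derivative of $Q$ is bounded by $C$. Central differences with step $e^{-T^2/3}$ then bound its first two derivatives by $Ce^{-T^2/3}$ wherever $a\ge0$ and $\|e(y)\|\le1$. Substituting $a=\|e(y)\|^2$ proves (ii), because the difference vanishes where $\|e\|\ge1$.

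(iii) Choose $u_s^\circ$ successively, and put $\mu=U_{s,0}\phi_s(u^\circ)$, a unit vector. For active $s$, let $u_s^\circ$ be the projection of $u_s$ onto the convex set $\{u':\|u'\|\le2,\ \langle\mu,u'\rangle=1\}$. Decomposing $u_s$ along and across $\mu$ shows that

$$\|u_s-u_s^\circ\|\le C\big((\|u_s\|-2)_++|\langle\mu,u_s\rangle-1|\big).$$

Multiplying by $b_{j,s}$ and using (11) gives

$$\|y_s-y_s^\circ\|\le C\big(e_s+|e'_s|+T^{-4}\beta^{-1}\|y-y^\circ\|\big).$$

For inactive $s$, take $u_s^\circ=\mu$, so that $\|y_s-y_s^\circ\|\le e_s+3b_{j,s}$. The inactive $b_{j,s}$ form a geometric sequence below $\beta$. Sum the squares and absorb the term containing $\|y-y^\circ\|$. □

## APPENDIX D
## PROOF OF THEOREM 2

### A. Folding Large Balls into a Sphere

Representations at high levels are exponentially long vectors. The next lemma stores them as unit vectors while preserving local distances. Write $B(\varrho)$ for the closed ball of radius $\varrho$ about the origin.

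**Lemma 4.** *There are absolute constants $\alpha,C>0$ with the following property. For every dimension $D$ and radius $\varrho\ge1$, there exist a smooth map $\iota$ from $\mathbb R^D$ into a finite-dimensional unit sphere, a smooth cutoff $\chi\in[0,1]$ supported in $\{\|w\|\le2\}$, and a smooth map $\rho$ from a neighborhood of $\operatorname{supp}\chi$ into $B(\varrho+2)$, such that:*

*(i) The first three derivatives of $\iota$ on $B(\varrho+3)$, and the first two derivatives of $\chi$ and $\rho$, are bounded by $C$.*

*(ii) If $y\in B(\varrho)$ and $\|w-\iota(y)\|\le\alpha$, then $\chi(w)=1$ and*

$$\|\rho(w)-y\|\le C\|w-\iota(y)\|,\qquad \|w-\iota(\rho(w))\|\le\|w-\iota(y)\| .$$

*Proof:* Let $\iota(y)$ be the $p$-th tensor power of the normalization of $(1,y/\sqrt p)$. As $p\to\infty$, the kernel $\langle\iota(y),\iota(y')\rangle$ converges to $e^{-\|y-y'\|^2/2}$, with all derivatives, uniformly on compact sets. Inner products of derivatives of $\iota$ are derivatives of this kernel. So for large $p$, the bounds on $\iota$ hold with an absolute constant.

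Suppose $\|w-\iota(y_0)\|<3\alpha$ for some $y_0\in B(\varrho+1)$. For small $\alpha$ and large $p$, the function $y\mapsto\langle w,\iota(y)\rangle$ is as close as desired in $C^2(B(\varrho+3))$ to $e^{-\|y-y_0\|^2/2}$. It therefore has a unique maximizer $\rho(w)$ on that ball. This maximizer is within $1/2$ of $y_0$, and the Hessian there is at most $-I/2$.

Implicit differentiation of $D\iota(\rho(w))^{\mathsf T}w=0$ bounds the first two derivatives of $\rho$. Also $\rho(\iota(y_0))=y_0$, and $\iota(\rho(w))$ is the nearest point to $w$ in $\iota(B(\varrho+3))$. These facts give the inequalities in (ii).

Finally, let $\chi$ be the product of two smooth cutoffs. The first equals one for $\|w-\iota(\rho(w))\|\le\alpha$ and vanishes beyond $2\alpha$. The second equals one for $\|\rho(w)\|\le\varrho+1/2$ and vanishes beyond $\varrho+1$. Its support is a compact subset of the open domain of $\rho$, so it extends smoothly by zero. □

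### B. The Objective

Apply Lemma 4 with $D=\sum_sd_s$ and $\varrho=4^{j+1}$ to obtain $\iota_j,\chi_j,\rho_j$ for $0\le j\le N$. Define

$$\Phi_0\equiv\iota_0(0),\qquad \Phi_j(w)=\chi_{j-1}(w)\,\iota_j(2\rho_{j-1}(w)).$$

The radii ensure that $2\rho_{j-1}(w)\in B(4^{j+1})$. Fix the following smooth functions.

- $\gamma$ is zero on $(-\infty,0]$ and one on $[1,\infty)$, with $\gamma'>0$ on $(0,1)$.
- $a$ is nondecreasing, with $a(\tau)=1/2$ for $\tau\le0$ and $a(\tau)=\sqrt\tau$ for $\tau\ge1$.
- $\pi(w)$ is $w$ times a compactly supported radial cutoff in $[0,1]$, with $\pi(w)=w$ for $\|w\|\le3$ and $\|D\pi\|\le2$.
- $\Psi'=-1$ on $(-\infty,N-1]$ and $\Psi'=1$ on $[N,\infty)$, with $|\Psi'|\le1$ and $|\Psi''|\le C$.

The model is $x=(x_c,x_0,\dots,x_N)$, with $x_c$ scalar. Put

$$t=x_c/\Lambda,\qquad a_j=a(t-j),\qquad w_j=x_j/a_j,\qquad p_j=\gamma(t-j)\Phi_j(w_{j-1}),$$
$$E_j=\|w_j\|^2-2\langle\pi(w_j),p_j\rangle+\|p_j\|^2 .$$

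Since $\|p_j\|\le1$, we have $E_j\ge(\|w_j\|-1)_+^2$. Also $E_j=\|w_j-p_j\|^2$ when $\|w_j\|\le3$. With $\gamma_j=\gamma((t-j-1)/2)$, define

$$F_0=\Psi(t)+A\sum_ja_j^2E_j,\qquad \mathcal L(g)=A\sum_j\gamma_j\,\chi_j(w_j)\,g_j(\rho_j(w_j)),$$

where $g=(g_j)$ is any sequence of functions on $\mathbb R^D$. Finally, set

$$H=\mathcal L\big((\theta\circ V_j)_j\big),\qquad h_z=\mathcal L\big((\theta\circ V_{j,z})_j\big),\qquad F=F_0+H .$$

**Lemma 5.** *The gradient of $F_0$ is $CA$-Lipschitz, and $F(0)-\inf F\le N$. If all $\|g_j\|_*\le K$, then $\nabla\mathcal L(g)$ is bounded by $CAK\Lambda$ and is $CAK$-Lipschitz.*

*Proof:* We have $F\ge\Psi(t)\ge\Psi(0)-N$ and $F(0)=\Psi(0)$, which bounds the gap.

Write $a_j^2E_j=\|x_j\|^2+a_j^2B_j$, and put $\tau=t-j$. The function $B_j$ vanishes for $\tau\le0$. It depends on $w_j$ and $w_{j-1}$ only through compactly supported maps with bounded derivatives. For $\tau\ge0$, both $a_j^2$ and $a_{j-1}^2$ are comparable to $1+\tau$.

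Differentiation in $x_i$ acts as $a_i^{-1}\partial_{w_i}$. Differentiation in $t$ at fixed $x_i$ adds the operators $-(a_i'/a_i)\,w_i\cdot\partial_{w_i}$, where $a_i'/a_i=O((1+\tau)^{-1})$. Hence the second derivatives of $a_j^2B_j$ are

- $O(1)$ in the block variables,
- $O((1+\tau)^{-1/2})$ in one block variable and $t$,
- $O((1+\tau)^{-1})$ in $t$ twice.

Each block occurs in at most two terms, and

$$\sum_{j\le\min(t,N)}(1+t-j)^{-1}\le C\log N\le C\Lambda^2 .$$

Since $x_c=\Lambda t$, the Hessian of $F_0$ has norm at most $CA$.

The terms of $\mathcal L(g)$ obey the same second-derivative bounds multiplied by $K$, interpreted as local Lipschitz bounds on first derivatives. Their first derivatives in $x_j$ and $t$ are $O(K(1+\tau)^{-1/2})$ and $O(K(1+\tau)^{-1})$, respectively. The same summation finishes the proof. □

### C. Stationary Points Solve the Chain

**Lemma 6.** *For a sufficiently large absolute constant $A$, there is $c_1>0$ with the following property. From any $x$ with $\|\nabla F(x)\|\le c_1/\Lambda$, a solution of (7) can be computed without knowing the $W_s$.*

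*Proof:* Put $\delta=A^{-1/2}$, so that $\beta=\delta^2$.

*Step 1: Remove immature blocks.* Call block $j$ *mature* if $t-j\ge1$. An immature block occurs only in its own term of $F_0$. If $t\le j$, that term is $A\|x_j\|^2$.

At most one block has $0<t-j<1$. For this block,

$$\nabla_{x_j}F=2Aa_j\big(w_j-D\pi(w_j)^{\mathsf T}p_j\big).$$

This has norm at least $A$ if $\|w_j\|>3$. Hence $\|w_j\|\le3$ and $\|w_j-p_j\|\le\|\nabla F\|/A$. The term is then $A\|x_j-a_jp_j\|^2$, and its gradient in all variables has norm at most $C\|\nabla F\|$.

Deleting the immature terms therefore leaves a function $\tilde F$ with $\|\nabla\tilde F(x)\|\le Cc_1/\Lambda$. If no block were mature, this norm would equal $1/\Lambda$, which is impossible for small $c_1$. Let the mature blocks be $0,\dots,l$. All sums below run over them, and $a_j^2=t-j$.

*Step 2: Move the clock.* Increase $t$ while keeping the $w_j$ fixed. The derivative of $\tilde F$ is $\Psi'(t)+AX$, where

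$$X=\sum_jE_j+\sum_j\dot\gamma_j\,\chi_j(w_j)\,\theta(V_j(\rho_j(w_j)))\ge0$$

and $\dot\gamma_j=d\gamma_j/dt$. The squared speed of this motion is

$$\Lambda^2+\sum_j\frac{\|w_j\|^2}{4(t-j)}\le C\Lambda^2(1+X).$$

Thus $|\Psi'+AX|\le Cc_1\sqrt{1+X}$. For small $c_1$, this implies

$$X\le2\delta^2,\qquad t<N,\qquad\text{and}\qquad X\ge\delta^2/2\ \text{ if }t\le N-1. \tag{12}$$

*Step 3: Decode.* For small $\delta$, (12) gives $\|w_j-p_j\|=\sqrt{E_j}<\alpha$. Apply Lemma 4(ii) inductively, starting from $p_0=\iota_0(0)$. It shows that $\chi_j=1$ near $w_j$. With $y^j=\rho_j(w_j)$ and $y^{-1}=0$, it also gives

$$\|y^j-2y^{j-1}\|+\|w_j-\iota_j(y^j)\|\le C\sqrt{E_j}. \tag{13}$$

If $t\ge3/2$, let $j_*$ satisfy $t-j_*\in[3/2,5/2)$. Then $\gamma_{j_*}\ge c$ and $\dot\gamma_{j_*}\ge c$, so (12) gives $V_{j_*}(y^{j_*})\le C\delta^2$.

If $t<3/2$, put $j_*=0$. No link is active at level zero, so $V_0(y^0)\le\|y^0\|^2\le CE_0\le C\delta^2$. In both cases, $l\in\{j_*,j_*+1\}$.

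Suppose $t>N-1$. Then $j_*\ge N-3$, so every link is active and $b_{j_*,s}\ge2^\kappa$. Since $V_{j_*}(y^{j_*})\le1$, the history represented by $y^{j_*}$ satisfies (7). This is the required solution. It remains to exclude $t\le N-1$.

*Step 4: Compare with an exact history.* Assume $t\le N-1$, and define

$$\bar E=\sum_ja_j^2E_j,\qquad Y=\bar E+\mathbf 1\{t\ge3/2\}\,V_{j_*}(y^{j_*}).$$

By Lemma 3(iii), there is an exact history whose representations $y_\circ^j$ satisfy

$$d_*:=\|y^{j_*}-y_\circ^{j_*}\|\le C\min\{\delta,\ \sqrt Y+\beta\}.$$

These representations obey $y_\circ^j=2y_\circ^{j-1}$ and $\|y_\circ^j\|\le2^{j+2-\kappa}$. Put $w_j^\circ=\iota_j(y_\circ^j)$ and $\epsilon_j=\|w_j-w_j^\circ\|$.

Going down one level in (13) halves the error and adds $O(\sqrt{E_j})$. Therefore

$$\epsilon_j\le C\Big(2^{j-j_*}d_*+\sum_{i=j}^l2^{j-i}\sqrt{E_i}\Big).$$

We have $a_j^2\le(1+i-j)a_i^2$ for $j\le i\le l$, and $a_{j_*}^2\le3$. Young's convolution inequality now gives

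$$\max_j\epsilon_j\le C\delta,\qquad \sum_ja_j^2\epsilon_j^2\le C(Y+\beta^2). \tag{14}$$

Lemma 4(ii) gives $\|y^j-y_\circ^j\|\le C\epsilon_j$. Hence $V_j(y^j)\le C\epsilon_j^2<1/2$ by Lemma 3(i), and $\theta$ acts as the identity near these values. In particular, $X\le C(Y+\beta^2)$. Combining this with (12) and $\beta=\delta^2$ yields, for small $\delta$,

$$Y\ge c\delta^2\ge\beta^2. \tag{15}$$

*Step 5: Find a large derivative.* Keep $t$ fixed, and differentiate $\tilde F$ in the direction $(a_j(w_j-w_j^\circ))_j$. By (14) and (15), this direction has norm at most $C\sqrt Y$.

The residual $w_j-\Phi_j(w_{j-1})$ vanishes at $w^\circ$ for $j\ge1$. For $j=0$, its norm there is $O(2^{-\kappa})$. By Taylor's theorem, the directional derivative of $\bar E$ is at least

$$2\bar E-C\sum_{j\ge1}a_j^2\sqrt{E_j}\,\epsilon_{j-1}^2-Ca_0^2\sqrt{E_0}\,2^{-\kappa}\ \ge\ 2\bar E-C\delta Y-C\sqrt{NY}\,2^{-\kappa}.$$

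The last step uses Cauchy–Schwarz, (14), $a_j\le a_{j-1}$ and $a_0^2\le N$.

Next consider $V_j\circ\rho_j$. All residuals of $V_j$ vanish at $y_\circ^j$. The functions $e_s$ are convex, and $e'$ has bounded second derivative. Thus, at $y^j$,

$$\langle\nabla V_j,y^j-y_\circ^j\rangle\ge2V_j-C\sqrt{V_j}\,\epsilon_j^2,\qquad \|\nabla V_j\|\le C\sqrt{V_j}.$$

Also $D\rho_j(w_j)[w_j-w_j^\circ]=y^j-y_\circ^j+O(\epsilon_j^2)$. The directional derivative of $V_j\circ\rho_j$ is therefore at least $2V_j-C\epsilon_j^3$.

Sum these estimates with weights $\gamma_j\in[0,1]$, recalling that $\gamma_{j_*}\ge c$ when $t\ge3/2$. The directional derivative of $\tilde F$ is at least

$$A\big(cY-C\delta Y-C\sqrt{NY}\,2^{-\kappa}\big).$$

Fix $A$ large enough for this and the preceding steps, and then take $T$ large. By (15), the expression is at least $cAY$. Dividing by the norm of the direction gives

$$\|\nabla\tilde F\|\ge cA\sqrt Y\ge c\sqrt A .$$

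For small $c_1$, this contradicts Step 1. □

### D. Completing the Proof

Let $\bar h=J^{-1}\sum_zh_z$. With probability $1-T^{-2}$, a sample is $h_z$ for a uniform $z\in\{1,\dots,J\}$. With probability $T^{-2}$, it is

$$h_\perp=\bar h+T^2(H-\bar h).$$

The mean of this distribution is exactly $H$. By Lemma 3(i), Lemma 3(ii) and Lemma 5, every sample, including $h_\perp$, satisfies the bounds in Theorem 2(a). Lemma 5 also gives the bounds on $F_0$ and on the gap, since $N=O(T\log T)$.

For part (b), the probability that $h_\perp$ occurs among $T/3$ samples is at most $1/20$. This event is independent of the $W_s$. Outside it, the sampled functions are determined by the operators $G_{s,z}$ for at most $T/3$ indices $z$.

A gradient $\nabla F(x)$ is determined by fixed functions and by the values and gradients of $V_j$ at those points $\rho_j(w_j)$ for which $w_j\in\operatorname{supp}\chi_j$. Each such value and gradient is determined by one query of Appendix B at the represented history. One gradient can therefore be simulated by one round of at most $N+1$ queries, for a total below $T^3$.

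By Lemma 6, an output with $\|\nabla F\|\le c_1/\Lambda$ yields a solution of the chain. By Lemma 2, this happens with probability at most $1/20+1/20=1/10$. □
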